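# Universality and Undecidability of a Self-Adaptive Projection Method for the Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given closed convex sets $C_1,\dots,C_t\subseteq R^n$ and $Q_1,\dots,Q_r\subseteq R^m$, the multiple-set split feasibility problem (MSSFP) asks for a common point of the $C_i$ that a given matrix maps into every $Q_j$. Chen, Guo, Yu, and Chen proved that a cyclic projection method with an Armijo-like search converges when the problem is consistent. In this paper, we first show that without consistency the method can follow any bounded continuous piecewise affine dynamics. For every such map of $R^d$ and every sufficiently small step size, we construct a problem in $R^{12d+25}$, all of whose sets are half-spaces, on which one sweep of the method evaluates the map exactly. Hence the iterates can be chaotic, and their convergence to a limit cycle is undecidable. Then we show that in the consistent case the worst-case linear rate cannot be computed. Even for plain cyclic projections onto rational half-spaces, with the dimension as part of the input, no algorithm distinguishes finite termination from a rate of at least $0.99$ per sweep.

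## 1. Introduction

The multiple-set split feasibility problem (MSSFP) has the form

$$\text{find } x\in C:=\bigcap_{i=1}^t C_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^r Q_j, \tag{1.1}$$

where $C_i\subseteq R^n$ and $Q_j\subseteq R^m$ are nonempty closed convex sets and $A$ is an $m\times n$ matrix. The case $t=r=1$ goes back to Censor and Elfving [1], and the general case to [2]. The problem is called consistent if it has a solution.

In [3], Xu used the function

$$q(x)=\frac12\sum_{j=1}^r\beta_j\|Ax-P_{Q_j}(Ax)\|^2,\qquad \beta_j>0, \tag{1.2}$$

whose gradient has the Lipschitz constant $L=\|A\|^2\sum_j\beta_j$, and studied the cyclic iteration

$$x^{k+1}=P_{C_{[k+1]}}\big(x^k-\gamma\nabla q(x^k)\big). \tag{1.3}$$

Here $[k]\in\{1,\dots,t\}$ is congruent to $k$ modulo $t$. For $t=r=1$, Qu and Xiu [4] avoided computing $L$ by means of an Armijo-like search and a second, correcting projection. Chen, Guo, Yu, and Chen [5] combined this device with the cyclic order and proved convergence for consistent problems [5, Theorem 3.6]. One may hope to improve their theorem in two ways.

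The first is to drop consistency. The expected conclusion is then convergence to a limit cycle, as in the theory of cyclic projections [6, 7]. For half-spaces, this conclusion does hold for (1.3) when $0<\gamma L<2$. The negative results of Baillon, Combettes, and Cominetti [8] and of Cominetti, Roshchina, and Williamson [9] concern the location of limit cycles; in their examples each orbit still converges to one. Gorbunov, Loizou, and Gidel [10] showed that a corrected (extragradient) step need not be nonexpansive. This blocks the usual proof but does not decide what the orbits do.

The second is to determine the speed in the consistent case. Projection methods for linear inequalities converge linearly [11] and sometimes terminate [12]. The rate of cyclic projections can be bounded by angles between the sets [13]. For subspaces, the exact rate is a spectral radius.

In this paper, we show that both improvements are impossible in general, even when all sets are half-spaces. For any step size so small that the search never backtracks, every bounded continuous piecewise affine map is one sweep of the method of [5] on a suitable inconsistent problem (Theorem 3.5). The problem depends on the map and on the step size. It follows that convergence to a limit cycle is undecidable (Theorem 3.7). For consistent problems of unrestricted dimension, the worst-case rate, a number in $[0,1]$, cannot be computed to within any fixed error below $1/2$ (Theorem 3.8). With exact projections, it is uncomputable already for three polyhedral cones (Corollary 3.9).

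To our knowledge, no undecidability result was known for these methods. The closest result for a convex optimization algorithm is that of Chatziafratis, Roughgarden, and Wang [14], who encode polynomial-space computations in online gradient descent. Our sources of undecidability are [15, 16]. The linear part of Lemma 3.3 is a rational version of the known factorization of singular strict contractions into orthogonal projections; see Oikhberg [17]. Projections alone can only lose scale. The main new ingredient is Lemma 3.4, in which the correcting step restores the lost scale exactly.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$. A half-space is a set $\{x:\langle a,x\rangle\le b\}$ with $a\ne0$. It is *homogeneous* if $b=0$, and *rational* if $a$ and $b$ are rational. Lists of sets may contain repetitions. A *sweep* is one pass through the list.

**Definition 2.1.** A map $F:R^d\to R^d$ is *piecewise affine* if each coordinate has the form

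$$F_j(u)=\max_a\min_b\ \ell_{jab}(u) \tag{2.1}$$

with finitely many affine functions $\ell_{jab}$. It is *piecewise linear* if these functions are linear, and *rational* if their coefficients are rational.

These are exactly the continuous maps with finitely many polyhedral pieces on which they are affine [18]. By the distributive laws, linear combinations, maxima, minima, and compositions can be brought effectively into the form (2.1). Piecewise linear maps are positively homogeneous.

**Definition 2.2.** A sequence generated from $t$ sets *converges cyclically* if $\{x^{kt+i}\}_k$ converges for each $i=0,\dots,t-1$. For closed convex cones $K_1,\dots,K_t$ with intersection $\{0\}$, the *worst-case rate* of $S=P_{K_t}\cdots P_{K_1}$ is

$$\operatorname{rate}(S)=\sup_x\ \limsup_{k\to\infty}\|S^kx\|^{1/k}\in[0,1]. \tag{2.2}$$

A map $f$ is *nilpotent* if some iterate $f^k$ is identically zero.

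**Lemma 2.3.** *The projection onto a proper subspace $V$ is a product of projections onto homogeneous half-spaces whose intersection is $V$. If $V$ has a given rational basis, rational half-spaces of this kind can be computed.*

*Proof.* Take an orthogonal basis of $V^\perp$, without normalizing it. For each basis vector $a$, project onto $\{\langle a,x\rangle\le0\}$ and then onto $\{\langle a,x\rangle\ge0\}$. This removes the component along $a$. □

Let $\operatorname{sat}(u)$ be the vector with coordinates $\max\{-1,\min\{1,u_j\}\}$.

**Lemma 2.4** (see [16]). *For a rational square matrix $M$, put $f(u)=\operatorname{sat}(Mu)$. Both of the following questions about $M$ are undecidable:*

1. *whether $f^k(u)\to0$ for every $u$;*
2. *whether $f$ is nilpotent.*

A map is *averaged* if it equals $(1-a)I+aT$ with $0<a<1$ and $T$ nonexpansive. Projections are averaged, and so is $I-\gamma\nabla q$ for $0<\gamma L<2$ [19].

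**Lemma 2.5** (see [19, 20]). *Let $S$ be a finite composition of averaged maps $T_i$ of $R^n$.*

1. *If $S$ has a fixed point, then every orbit of $S$ converges.*
2. *If $\inf_x\|x-T_ix\|=0$ for each $i$, then $\inf_x\|x-Sx\|=0$.*

## 3. The Iterative Scheme and Impossibility Results

Suppose that all $C_i$ and $Q_j$ are half-spaces, described by affine functions. The relaxed sets used in [5] then equal the original sets, and [5, Algorithm 3.4] reads as follows.

**Algorithm 3.1.** Fix $\gamma>0$ and $\alpha,\mu\in(0,1)$, and choose $x^0\in R^n$. For $k=0,1,\dots$, put

$$\bar x^k=P_{C_{[k+1]}}\big(x^k-\rho_k\nabla q(x^k)\big),\qquad x^{k+1}=P_{C_{[k+1]}}\big(x^k-\rho_k\nabla q(\bar x^k)\big), \tag{3.1}$$

where $\rho_k$ is the first of $\gamma,\gamma\alpha,\gamma\alpha^2,\dots$ for which

$$\rho_k\|\nabla q(x^k)-\nabla q(\bar x^k)\|\le\mu\|x^k-\bar x^k\|. \tag{3.2}$$

If $\gamma L\le\mu$, then $\rho_k=\gamma$ for all $k$, and only the correction distinguishes (3.1) from (1.3). For comparison, we record a consequence of known results.

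**Proposition 3.2.** *If all sets are half-spaces and $0<\gamma L<2$, then every sequence generated by (1.3) converges cyclically, whether or not (1.1) is consistent.*

*Proof.* A gradient step lowers $q\ge0$ by at least $\gamma(1-\gamma L/2)\|\nabla q\|^2$, so $\inf\|\nabla q\|=0$. By Lemma 2.5(2), the sweep $S$ of (1.3) satisfies $\inf\|x-Sx\|=0$. Since $S$ is piecewise affine, the range of $I-S$ is a finite union of polyhedra and is closed. Thus $S$ has a fixed point. Lemma 2.5(1) and the continuity of the individual steps finish the proof. □

We now show that projections can evaluate any piecewise linear map up to a positive factor.

**Lemma 3.3.** *Let $G:R^d\to R^d$ be piecewise linear, and let $J:R^d\to R^{12(d+1)}$ be the inclusion $Ju=(u,0)$. There is $c_0>0$ such that, for every $c\in(0,c_0]$, some homogeneous half-spaces $H_1,\dots,H_p$ with intersection $\{0\}$ satisfy*

$$P_{H_p}\cdots P_{H_1}=c\,JGJ^T. \tag{3.3}$$

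*For rational $G$, one can compute a rational $c_0$ and, for rational $c$, rational half-spaces.*

*Proof.* Use $D=2d+2$ real registers: $d$ inputs, $d$ outputs, an accumulator, and a scratch register. Allow two kinds of instructions:

(a) apply a linear map $W$ to the register vector $z\in R^D$;

(b) replace the scratch register by its positive part.

Since $\min\{a,b\}=a-(a-b)_+$ and $\max\{a,b\}=a+(b-a)_+$, these instructions can evaluate (2.1). Each inner minimum is built in the accumulator, and each outer maximum in an output register. Begin with a linear instruction that clears all registers except the inputs. End with one that moves the outputs to the first $d$ registers and clears the rest. The resulting program maps $(u,*)$ to $(G(u),0)$.

We run this program in $R^D\times R^D\times R^{4D}=R^{12(d+1)}$. First project onto $V_0=R^D\times\{0\}\times\{0\}$. On $V_0$, instruction (b) is the projection onto a coordinate half-space.

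For instruction (a), choose any $\kappa>\|W\|^2$ and a $4D\times D$ matrix $E$ with

$$W^TW+E^TE=\kappa I. \tag{3.4}$$

If $W$ and $\kappa$ are rational, then $E$ can be taken rational. Indeed, Gaussian elimination writes $\kappa I-W^TW=\sum_{j=1}^D a_j\ell_j\ell_j^T$ with rational vectors $\ell_j$ and positive rationals $a_j$, and each $a_j$ is a sum of four rational squares. Put

$$V_1=\{(z,Wz,Ez):z\in R^D\},\quad V_2=\{(0,z,0):z\in R^D\},\quad V_3=\{(z,z,0):z\in R^D\}.$$

By (3.4), $P_{V_1}(z,0,0)=(z,Wz,Ez)/(1+\kappa)$. Hence

$$P_{V_0}P_{V_3}P_{V_2}P_{V_1}(z,0,0)=\frac{(Wz,0,0)}{2(1+\kappa)}. \tag{3.5}$$

All instructions are positively homogeneous, so the factors in (3.5) multiply to a number $c_0>0$. Increasing $\kappa$ in the last instruction gives any $c\in(0,c_0]$. Finally, replace the subspaces by half-spaces using Lemma 2.3. Their intersection is $\{0\}$ because $V_0\cap V_2=\{0\}$. □

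To remove the factor $c$, we use one additional coordinate. Write $x=(y,w)\in R^{n-1}\times R$, let $e$ be the last unit vector, and take

$$Ax=w,\qquad r=1,\qquad Q_1=(-\infty,0],\qquad \beta_1=L. \tag{3.6}$$

Then $q(x)=Lw_+^2/2$. If $s:=\gamma L\le\mu$, the step of Algorithm 3.1 with a half-space $H$ is

$$T_Hx=P_H(x-s\bar w_+e),\qquad\text{where}\quad(\bar y,\bar w)=P_H(x-sw_+e). \tag{3.7}$$

**Lemma 3.4.** *Let $0<s<1$, and let $v$ be one coordinate of $y$.*

1. *If $H=H'\times R$, then $T_H(y,w)=(P_{H'}y,w')$ with $w'\le w$.*
2. *For $H^-=\{w\le1\}$, one has $T_{H^-}(y,w)=(y,w')$ with $w'\le1$. For $H^+=\{w\ge1\}$ and $w\le1$, one has $T_{H^+}(y,w)=(y,1)$.*
3. *For $H_0=\{v+w\ge1\}$, the map $T_{H_0}$ sends $(v,w)=(0,1)$ to $(\eta,1-\eta)$, where $\eta=s(2-s)/4>0$.*
4. *There are $\theta>1$ and half-spaces $H_1,H_2$, involving only $v$ and $w$, such that*

$$T_{H^+}T_{H_2}T_{H_1}(v,1)=(\theta v,1)\qquad\text{for }0\le v\le s^2/2. \tag{3.8}$$

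*In (3) and (4), the other coordinates are unchanged. The half-spaces $H^\pm,H_0,H_1,H_2$ contain $(y,w)=(0,1)$. They and $\theta$ are rational if $s$ is.*

*Proof.* Parts (1) and (2) follow directly from (3.7).

In (3), the projection of $(0,1-s)$ onto $H_0$ has last coordinate $\bar w=1-s/2$. Since $s\bar w=2\eta$, the next iterate is $P_{H_0}(0,1-2\eta)=(\eta,1-\eta)$.

For (4), define

$$\lambda=1-s+s^2,\quad \delta=\frac{s(1-s)}2,\quad \kappa=\frac1{1+\delta^2},\quad g=\frac{s^2\lambda}{1+s\kappa},\quad b=(1-s)\lambda+g,$$

$$H_1=\{w-v\ge1-s\},\qquad H_2=\{w+\delta v\ge b\}. \tag{3.9}$$

We have $3/4\le\lambda<1$ and $b\le\lambda^2<1$. Thus both half-spaces contain $(0,1)$.

Let $0\le v\le s^2/2$. The point $(v,1-s)$ violates the inequality of $H_1$ by $v$, so $\bar w=1-s+v/2$. The second point to be projected is $(v,w_1)$, where

$$w_1=1-s\bar w=\lambda-\frac{sv}2>0. \tag{3.10}$$

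It already belongs to $H_1$, because $(1+s/2)v\le s^2$. Therefore $T_{H_1}(v,1)=(v,w_1)$. This step has recorded $v$ in the last coordinate without reducing $v$.

The projection onto $H_2$ moves a point with violation $a\ge0$ by $\kappa a(\delta,1)$. The choice of $\delta$ gives $(1-s)w_1+\delta v=(1-s)\lambda$. Hence $(v,(1-s)w_1)$ has violation $g$, and in this step

$$\bar w=(1-s)w_1+\kappa g>0.$$

The violation of $(v,w_1-s\bar w)$ is then

$$b-\delta v-w_1+s\bar w=(1+s\kappa)g-s^2w_1=s^2(\lambda-w_1)=\frac{s^3v}{2}\ge0. \tag{3.11}$$

Consequently

$$T_{H_2}(v,w_1)=(\theta v,\ b-\delta\theta v),\qquad \theta=1+\frac{\kappa\delta s^3}{2}>1.$$

The last coordinate is less than $1$, so part (2) gives (3.8). □

**Theorem 3.5.** *Let $0<\gamma L\le\mu$, let $F:R^d\to R^d$ be bounded and piecewise affine, and put $n=12d+25$. There are half-spaces $C_1,\dots,C_t\subseteq R^n$ with exactly one common point, and a number $\Lambda>0$, with the following property. For the data (3.6) and every starting point $x^0=(u,*)\in R^d\times R^{n-d}$, Algorithm 3.1 never backtracks and*

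$$x^{kt}=\big(F^k(u),0,\dots,0,\Lambda\big),\qquad k=1,2,\dots. \tag{3.12}$$

*If $\gamma L$ and $F$ are rational, then rational half-spaces can be computed from $\gamma L$, $F$, and a bound for $F$.*

*Proof.* Put $s=\gamma L$. Suppose first that $F$ takes values in $[0,s^2/2]^d$.

In (2.1), multiply every constant term by $h/\eta$, where $h$ is a new variable, and append a zero output coordinate. This gives a piecewise linear map $G:R^{d+1}\to R^{d+1}$ with $G(u,\eta)=(F(u),0)$. Apply Lemma 3.3 to $G$ with $c=\theta^{-N}$, where $N$ is so large that $c\le c_0$. The resulting half-spaces lie in $R^{12(d+2)}=R^{n-1}$.

Form the list $C_1,\dots,C_t$ from the following four groups. Half-spaces of $R^{n-1}$ are extended by leaving $w$ free.

(a) Take $H^-$, then the half-spaces of Lemma 2.3 for $R^d\times\{0\}\subseteq R^{n-1}$, and then $H^+$. By Lemma 3.4(1) and (2), any point $(u,*)$ is sent to $y=(u,0)$, $w=1$.

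(b) Take $H_0$ for the coordinate $y_{d+1}$. Now $y=(u,\eta,0)$ and $w\le1$.

(c) Take the half-spaces of Lemma 3.3, followed by $H^+$. Now $y=(\theta^{-N}F(u),0)$ and $w=1$.

(d) For each of $y_1,\dots,y_d$, take $N$ copies of the triple $H_1,H_2,H^+$. Every input to (3.8) lies between $0$ and $F_j(u)\le s^2/2$. Hence the result is $y=(F(u),0)$, $w=1$.

All these half-spaces contain $(y,w)=(0,1)$. Those in (c) force $y=0$, and $H^\pm$ force $w=1$. This proves the theorem in the special case, with $\Lambda=1$.

In general, let $|F_j|\le B$ with $B>0$. Put $a=(-B,\dots,-B)\in R^d$ and $\Lambda=4B/s^2$. The map

$$\widetilde F(u)=\frac{F(a+\Lambda u)-a}{\Lambda}$$

takes values in $[0,s^2/2]^d$. For $\Phi(x)=(a,0)+\Lambda x$, formula (3.7) gives $T_{\Phi(H)}\circ\Phi=\Phi\circ T_H$. The images under $\Phi$ of the half-spaces constructed for $\widetilde F$ therefore satisfy (3.12). For rational data, every operation above is rational and effective. □

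The problems in Theorem 3.5 are inconsistent, since $Ax=\Lambda>0$ on $C$. Nevertheless $C$ is nonempty, and $\min\{q(x):x\in C\}$ has a unique solution.

**Corollary 3.6.** *Let $0<\gamma L\le\mu$. For each of the following properties, there are half-spaces in $R^{37}$ with a common point such that Algorithm 3.1, with the data (3.6), has that property.*

1. *For almost every starting point, the cluster points of $\{x^{kt}\}$ fill a segment of length one.*
2. *Cyclic convergence fails on a ball of starting points, and it still fails there after every sufficiently small perturbation of the coefficients of the $C_i$.*

*Proof.* (1) On $[0,1]$, let $F$ be the tent map $\min\{2u,2-2u\}$. Lebesgue measure is invariant and ergodic for this map, so almost every orbit is dense in $[0,1]$. Fix a point $\xi$ with a dense orbit. Outside $[0,1]$, put $F(u)=\xi\min\{1,\operatorname{dist}(u,[0,1])\}$. Then almost every $u\in R$ is mapped to a point with a dense orbit. Apply Theorem 3.5.

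(2) Take $F(u)=\max\{0,\min\{1,2-3u\}\}$. Consider the closed balls of radius $1/4$ about $(0,0,\dots,0,\Lambda)$ and $(1,0,\dots,0,\Lambda)$. The sweep maps each ball to the center of the other. It is jointly continuous in the point and the coefficients, so a slightly perturbed sweep still maps each ball into the other. □

In particular, enlarging all half-spaces slightly in (2) gives an example in which $C$ has nonempty interior.

**Theorem 3.7.** *Fix a rational value of $\gamma L\in(0,\mu]$ and the data (3.6).*

1. *Given rational half-spaces with exactly one common point, in any dimension, it is undecidable whether Algorithm 3.1 converges cyclically from every starting point.*
2. *There is one such list of half-spaces in $R^{49}$ for which it is undecidable whether Algorithm 3.1 converges cyclically from a given rational starting point.*

*Proof.* The steps (3.7) are continuous. Thus, in Theorem 3.5, cyclic convergence is equivalent to convergence of $\{F^k(u)\}$.

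(1) Let $f$ be as in Lemma 2.4, and put $F(u,u')=(\operatorname{sat}(u'),f(u))$. This map is bounded, $F(0)=0$, and

$$F^{2k}(u,u')=\big(f^k(u),\,f^k(\operatorname{sat}(u'))\big),\qquad k\ge1.$$

If all orbits of $f$ tend to zero, then so do all orbits of $F$. Conversely, the orbit of $(u,0)$ alternates between two complementary coordinate subspaces. It can converge only to zero, and then $f^k(u)\to0$. The claim follows from Theorem 3.5 and Lemma 2.4(1).

(2) We use the standard planar coding of a Turing machine; see [15]. Fix a machine with tape symbols $1$ (blank) and $3$ whose halting problem on finite inputs is undecidable. By adding a parity bit, assume that its state changes at every move. Number the states $1,\dots,\nu$.

Let $i$ be the current state, $a_1,a_2,\dots$ the symbols from the head rightward, and $b_1,b_2,\dots$ those to the left of the head. Encode this configuration by

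$$\Big(i+\sum_{k\ge1}a_k4^{-k},\ \sum_{k\ge1}b_k4^{-k}\Big).$$

Finite inputs have rational codes. Each sum lies in $[1/3,1/2]$ or $[5/6,1]$ according to its first digit. Hence the triples $(i,a_1,b_1)$ determine finitely many disjoint closed rectangles $X$. On the codes in $X$, one move is a rational affine map $\ell_X$. For halting states, take $\ell_X$ to be the identity. For $j=1,2$, put

$$F_j(u)=\max\Big\{0,\ \max_X\min\big\{\nu+1,\ \ell_{X,j}(u)-K\operatorname{dist}_\infty(u,X)\big\}\Big\},$$

where the integer $K$ is so large that the term belonging to $X$ is nonpositive on every other rectangle.

Then $F$ is bounded, rational, and piecewise affine, and it performs one move on every code. If the machine halts, the orbit is eventually constant. Otherwise, consecutive first coordinates always differ by at least $1/3$. Apply Theorem 3.5 with $d=2$. □

We turn to consistent problems. If $A=0$ and $0\in Q_j$ for all $j$, then $q=0$. In that case both algorithms of [5], applied to half-spaces, reduce to the classical iteration $x^{k+1}=P_{C_{[k+1]}}x^k$. Any general description of their rates must cover this case.

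**Theorem 3.8.** *Fix a rational $\varepsilon\in(0,1)$. Consider lists of rational homogeneous half-spaces with intersection $\{0\}$, in any dimension, and let $S$ be the product of their projections. No algorithm distinguishes the following cases, even when it is promised that one of them holds:*

1. *$S$ is nilpotent, so that cyclic projections terminate from every starting point;*
2. *$\operatorname{rate}(S)\ge1-\varepsilon$.*

*Consequently, $\operatorname{rate}(S)$ cannot be computed to within any fixed additive error below $1/2$. Moreover, the number of sweeps needed in case (1) is not bounded by any computable function of the data.*

*Proof.* We reduce from Lemma 2.4(2). Let $M$ be a rational $d\times d$ matrix. Near the origin, $f(u)=Mu$. So $f$ is not nilpotent if $M^d\ne0$, and we may assume $M^d=0$. With $B=\max_{0\le j\le d}\|M^j\|_\infty$, we have

$$B\|u\|_\infty\le1\quad\Longrightarrow\quad f^d(u)=M^du=0. \tag{3.13}$$

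For $h\ge0$, let $f_h(u)$ be obtained by clipping the coordinates of $Mu$ to $[-h,h]$. Define the rational piecewise linear map

$$G(u,h)=\big(f_{h_+}^{\,d}(u),\ \min\{h_+,B\|u\|_\infty\}\big). \tag{3.14}$$

If $0<h\le B\|u\|_\infty$, then $G(u,h)=h\,(f^d(u/h),1)$. In all other cases $G^2(u,h)=0$, by (3.13). Therefore $G$ is nilpotent if $f$ is.

Suppose that $f$ is not nilpotent. The compact sets

$$\{u\in[-1,1]^d:\ B\|f^j(u)\|_\infty\ge1\text{ for }0\le j\le k\}$$

are nested. They are nonempty, since otherwise (3.13) would give $f^{k+d+1}=0$. A common point $u^*$ satisfies

$$G^k(u^*,1)=\big(f^{dk}(u^*),1\big)\qquad\text{for all }k. \tag{3.15}$$

Lemma 3.3 gives a product of projections $S_0=cJGJ^T$ on a Euclidean space $Y$, with $c$ rational and $S_0^k=c^kJG^kJ^T$. It remains to spread the loss $c$ over many sweeps.

We use the familiar approximation of a rotation by projections. In $Y\times Y$, project successively onto the rational subspaces

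$$\{((\nu-i)y,\,iy):y\in Y\},\qquad i=1,\dots,\nu,$$

where $\nu\ge3$. For $i=0,\dots,\nu$, consecutive vectors $(\nu-i,i)$ make an angle of at most $2/\nu$. Each projection multiplies the length by the cosine of that angle. Hence the product sends $(y,0)$ to $(0,\omega y)$, where

$$1\ge\omega\ge\cos^\nu(2/\nu)\ge1-2/\nu. \tag{3.16}$$

We call this operation a *move* from the first factor to the second.

Now work in $Y^{N+1}$, with blocks $y_0,\dots,y_N$. First project onto $\{y_N=0\}$. Then move block $j$ to block $j+1$ for $j=N-1,\dots,0$. Apply $S_0$ to block $N$, and finally move block $N$ to block $0$. By Lemma 2.3, this is a product $S$ of projections onto rational homogeneous half-spaces. Their intersection is $\{0\}$, because the last subspace of each move forces its source block to vanish. We have

$$S(y_0,\dots,y_N)=(\omega^2S_0y_{N-1},\ \omega y_0,\dots,\omega y_{N-2},\ 0),$$

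and therefore

$$S^N(y_0,\dots,y_N)=\omega^{N+1}(S_0y_0,\dots,S_0y_{N-1},0). \tag{3.17}$$

If $f$ is nilpotent, then so is $S$. Otherwise, (3.15) and (3.17) give $\operatorname{rate}(S)\ge\omega^2c^{1/N}$. Choose $\nu$ and $N$ with $(1-2/\nu)^2\ge1-\varepsilon/2$ and $c\ge(1-\varepsilon/2)^N$. Then this rate is at least $1-\varepsilon$. An algorithm distinguishing (1) from (2) would thus decide whether $f$ is nilpotent.

In case (1) the rate is $0$, and $\varepsilon$ is arbitrary, which gives the statement about approximation. For a given $k$, the identity $S^k=0$ is decidable by quantifier elimination. A computable bound on the number of sweeps would therefore also distinguish the two cases. □

With exact projections, the number of sets can be reduced to three.

**Corollary 3.9.** *Fix a rational $\varepsilon\in(0,1)$. For cyclic projections onto two rational subspaces and one rational polyhedral cone with intersection $\{0\}$, in any dimension, no algorithm distinguishes a nilpotent sweep from a worst-case rate of at least $(1-\varepsilon)/8$.*

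*Proof.* Let $H_1,\dots,H_t\subseteq R^n$ and $S$ be as in Theorem 3.8. Put $Z=(R^n)^t$ and $K=H_1\times\dots\times H_t$, and let $U(z_1,\dots,z_t)=(z_t,z_1,\dots,z_{t-1})$. In $Z^3$, take

$$K_1=\{(0,z,z):z\in Z\},\quad K_2=\{(Uz,0,z):z\in Z\},\quad K_3=\{(z,z,0):z\in K\}.$$

Then $K_1\cap K_2=\{0\}$, and every sweep ends in $K_3$. Since $U$ is orthogonal, the three projections act by

$$(z,z,0)\mapsto\tfrac12(0,z,z)\mapsto\tfrac14(Uz,0,z)\mapsto\tfrac18(P_KUz,\,P_KUz,\,0).$$

On each block of $Z$, the map $(P_KU)^t$ is a cyclic rearrangement of the product $S$. On the last block, it is $S$ itself. Hence the new sweep is nilpotent if $S$ is, and its rate is at least $\operatorname{rate}(S)^{1/t}/8\ge\operatorname{rate}(S)/8$. □

*Remark 3.10.* Three sets are needed. For two cones with intersection $\{0\}$, let

$$\chi=\max\{\langle u,v\rangle:\ u\in K_1,\ v\in K_2,\ \|u\|,\|v\|\le1\}.$$

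A projection from one cone to the other multiplies norms by at most $\chi$. If $\chi>0$, a maximizing pair satisfies $P_{K_2}u=\chi v$ and $P_{K_1}v=\chi u$. The rate is therefore the classical value $\chi^2$, which is a computable algebraic number for rational polyhedral cones.

*Remark 3.11.* The first algorithm of [5] is (1.3) with the search rule

$$q(x^{k+1})\le q(x^k)-\sigma\langle\nabla q(x^k),x^k-x^{k+1}\rangle,\qquad 0<\sigma<1.$$

Theorem 3.3 of [5] asserts its convergence whenever $q$ attains its minimum on $C$. That argument uses a result for a single set, and for $t\ge2$ the search need not terminate. Take $q(x)=x_+^2/2$ on $R$, $C_1=[0,\infty)$, $C_2=[1,\infty)$, and $x^0=1$. Then $x^1\in[0,1)$, and every trial point in the next step equals $1$. The rule becomes $(1+x^1)/2\le\sigma x^1$, which is false. For this reason, our results on inconsistent problems concern the second algorithm of [5].

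## 4. Concluding Remarks

We have established two limits on the convergence theorem for the relaxed self-adaptive method of [5]. Without consistency, the correcting projection lets the method reproduce every bounded piecewise affine map, while the uncorrected iteration converges to a limit cycle on the same data. No decidable condition on rational half-space data is therefore both necessary and sufficient for cyclic convergence. With consistency, neither finite termination from all starting points nor the exact worst-case rate can be determined by an algorithm. In particular, no computable notion of angle gives the exact rate for three polyhedral cones in all dimensions.

In Theorem 3.5, the number of half-spaces depends on the map and grows as the step size decreases. We do not know whether a fixed problem with half-space data always has cyclically convergent iterates for all sufficiently small step sizes.
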